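# Shortest Extensions of the Tridiagonal Matrices Generated by Slightly Perturbed Lanczos Recurrences

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

After $J$ steps, a Lanczos recurrence with perturbations of size $\epsilon$ has built a tridiagonal matrix. Greenbaum showed that rows and columns can be added to this matrix so that all eigenvalues of the result lie near eigenvalues of the given matrix $A$. She noted that the recurrence is not guaranteed to reach a step at which none need be added. It is shown that such a step may never come, and the number of rows needed is determined.

Let $A$ be fixed, with $N$ distinct eigenvalues, and let $\epsilon$ be small. If $4M+2<N$, the initial vector and perturbations can be chosen so that, at every step $J>M$, every extension by $M$ rows has an eigenvalue at distance at least $c\epsilon^{(4M+2)/N}$ from the spectrum of $A$. This exponent is best possible. To reach distance $O(\epsilon)$ at a fixed, prescribed step, $\lfloor N/2\rfloor$ rows are sufficient and in general necessary. For each $M$, there are also matrices of order $O(\log(1/\epsilon))$ for which the lower bound does not depend on $\epsilon$. Finally, for $N\ge3$ simple eigenvalues and a single generic perturbation orthogonal to the initial vector, the limiting distribution of the exponent over the steps is found.

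## 1. INTRODUCTION

In exact arithmetic, the Lanczos algorithm for a symmetric matrix $A$ with $N$ distinct eigenvalues stops within $N$ steps. Every eigenvalue of the last tridiagonal matrix is then an eigenvalue of $A$. A slightly perturbed recurrence need not stop. It produces further copies of eigenvalues that it has already found, and at a given step some of its Ritz values may be in transit between eigenvalues.

Greenbaum [5], building on Paige [9], explained this behavior by adding rows and columns to the tridiagonal matrix $T_J$ until all eigenvalues lie in small intervals about those of $A$. The perturbed recurrence is then an exact one for the extended matrix. In Section 4 of her paper she observes that a computation sometimes arrives at such a matrix by itself. Since nothing guarantees that it will, she continues the recurrence artificially. Two questions arise. Can the continuation be avoided by waiting for a favorable step? If not, how short can it be?

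It is shown here that waiting does not suffice. For every $A$ with $N\ge3$, and every small $\epsilon$, there is an unending recurrence with perturbations of size $\epsilon$ in which *every* $T_J$ has a Ritz value at distance at least $c\epsilon^{2/N}$ from the spectrum. If $M$ rows may be added and $4M+2<N$, the bound becomes $c\epsilon^{(4M+2)/N}$, for all $J>M$. It applies to every symmetric matrix of order at most $J+M$ on which the exact algorithm generates $T_J$, however that matrix is constructed.

Matching upper bounds are proved for fixed $A$ and a fixed range of steps. Intervals of radius $O(\epsilon)$ thus require about $N/4$ added rows in the worst case if the step may be chosen among $N$ consecutive ones, and exactly $\lfloor N/2\rfloor$ if it may not.

Two further results concern the scope of these examples. For each $M$, there is a matrix of order $O(\log(1/\epsilon))$ for which the lower bound is a fixed fraction of $\|A\|$. Also, bad steps do not require specially chosen data. Suppose that $A$ has $N\ge3$ simple eigenvalues, all present in the initial vector. Perturb only the first step, in a generic direction orthogonal to that vector. Over a long range of steps, the proportion at which all Ritz values are within $\epsilon^t$ of the spectrum, $0<t<1$, then tends to $(1-t/2)^{N-1}$ as $\epsilon\to0$.

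Earlier improvements of Greenbaum's theorem concern the radius of the intervals, which in [5] is of order $\epsilon^{1/2}$ or $\epsilon^{1/4}$. Chen [2] obtained a radius linear in $\epsilon$, using a matrix whose order is $J+1$ times that of $A$. Knyazev gave an explicit form of this bound [6], and lower bounds on the radius for a given computation when the order is unrestricted [7]. Classical moment theory on several intervals [8] allows the order to be lowered to roughly $J+N$. Scott [13] constructed initial vectors that postpone convergence of the exact algorithm until its last step, and Wülling [16] studied the stabilization of clusters of Ritz values. We know of no earlier determination of the relation between radius and order.

Section 2 gives the definitions, and Section 3 describes the mechanism behind the examples. The theorems are stated in Section 4, where the worst-case bounds are deduced from two underlying results. The remaining proofs occupy Sections 5–9.

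Superscripts number vectors, subscripts denote their components, and $e^j$ is the $j$th coordinate vector. We take $\|A\|=1$, and write $\Lambda=\{\lambda_1<\dots<\lambda_N\}$ for the spectrum and $\chi(x)=\prod_i(x-\lambda_i)$. The letters $c$ and $C$ denote positive constants, respectively small and large, which may change from line to line. Unless otherwise stated, they and the constants implied by $O(\ )$ depend only on $\Lambda$. In particular, they do not depend on the step. The relation $x\asymp y$ means $cy\le x\le Cy$.

## 2. THE RECURRENCE AND THE EXTENSIONS OF ITS TRIDIAGONAL MATRIX

We use the perturbed recurrence of [5]. Given a unit vector $q^1$ and $\beta_0=0$, let

$$
\begin{aligned}
v^j&=Aq^j-\alpha_jq^j-\beta_{j-1}q^{j-1}-f^j, & \alpha_j&=\langle Aq^j-\beta_{j-1}q^{j-1},q^j\rangle,\\
q^{j+1}&=v^j/\beta_j, & \beta_j&=\|v^j\|.
\end{aligned}\tag{2.1}
$$

This will be called an *$\epsilon$-run* if $\|f^j\|\le\epsilon$ for all $j$. It is *infinite* if $\beta_j>0$ for all $j\ge1$. The matrix $T_J$ has diagonal $\alpha_1,\dots,\alpha_J$ and off-diagonal $\beta_1,\dots,\beta_{J-1}$. A symmetric tridiagonal matrix with positive off-diagonal is called a *Jacobi matrix*.

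The *radius* of a symmetric matrix is the greatest distance from a point of its spectrum to $\Lambda$. Define

$$
d_M(T_J)=\inf\{\text{radius of }\tilde T\},
$$

where $\tilde T$ ranges over symmetric tridiagonal matrices of order at most $J+M$ with leading block $T_J$. Thus $d_0(T_J)$ is the error of the worst Ritz value. The infimum is unchanged if taken over all symmetric matrices of order at most $J+M$ on which the exact algorithm can generate $T_J$. To see this, run the exact algorithm to its end.

Clearly $d_M$ is nonincreasing in $M$. By Weyl's inequality, changing $T_J$ by a matrix of norm $\xi$ changes $d_M$ by at most $\xi$.

We need some standard facts about orthogonal polynomials [14]. Let $\mu$ be the spectral measure of a Jacobi matrix $T$ and the vector $e^1$. The block $T_J$ and the moments of $\mu$ of degree less than $2J$ determine each other, and

$$
\beta_1^2\cdots\beta_j^2=\min\Big\{\int p^2\,d\mu:\ p\text{ monic of degree }j\Big\}.\tag{2.2}
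$$

By Carathéodory's theorem, finitely many moments of a measure on a compact set can be reproduced by finitely many atoms in that set. A bounded semi-infinite Jacobi matrix can therefore be replaced by a finite one, keeping any given leading block and not increasing the radius.

If $T$ has radius at most $\delta$, then interlacing and Weyl's inequality give

$$
d_M(T_J)\le d_0(T_J)\le\delta+\min(1,\beta_J).\tag{2.3}
$$

Since $\chi$ is monic of degree $N$, we also have

$$
\beta_j\beta_{j+1}\cdots\beta_{j+N-1}=\langle\chi(T)e^j,e^{j+N}\rangle\le\delta(2+\delta)^{N-1}.\tag{2.4}
$$

Runs will be constructed with the help of the following observation. Suppose that unit vectors $q^j$ and a Jacobi matrix satisfy

$$
\|Aq^j-\beta_{j-1}q^{j-1}-\alpha_jq^j-\beta_jq^{j+1}\|\le\xi_j,\qquad \beta_j|\langle q^j,q^{j+1}\rangle|\le\xi_j.\tag{2.5}
$$

Taking the inner product with $q^j$ shows that $\alpha_j$ is within $2\xi_j$ of the value prescribed by (2.1). After $\alpha_j$ is replaced by that value, the same $q^j$ and $\beta_j$ form a run with $\|f^j\|\le3\xi_j$.

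## 3. A RECURRENCE THAT CIRCULATES FOREVER

This section is only motivation. Let $A$ have distinct diagonal entries $\theta_1,\dots,\theta_N$, $N\ge3$, and a small entry $\beta$ joining each index to its two cyclic neighbors. The vectors

$$
e^1,e^2,\dots,e^N,e^1,e^2,\dots
$$

satisfy (2.1) with $f^1=\beta e^N$ and no other perturbation. Every $\beta_j$ equals $\beta$.

An eigenvalue of $A$ differs from the corresponding diagonal entry by two shifts of order $\beta^2$, one from each neighbor. The last row of $T_J$ has lost a neighbor. Hence one Ritz value is wrong by about $\beta^2$ at every step.

As it stands this proves nothing, because $\|f^1\|=\beta$. But equal diagonal entries of $T_J$ are $N$ rows apart, and they interact only at order $\beta^N$. We shall see that, once the diagonal entries and vectors are adjusted, perturbations of size $O(\beta^N)$ sustain the same motion. With $\beta^N\approx\epsilon$, the error $\beta^2$ becomes $\epsilon^{2/N}$.

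## 4. MAIN THEOREMS AND OUTLINE OF PROOF

The first theorem expresses $d_M$ through the $2M+1$ off-diagonal coefficients centered at step $J$.

**THEOREM 1.** *Let $T$ be a Jacobi matrix, finite or bounded semi-infinite, with radius at most $\delta$ and leading block $T_J$. Let $0\le M\le N/2$, and put*

$$
\Pi_J=\beta_{J-M}\beta_{J-M+1}\cdots\beta_{J+M},
$$

*where coefficients outside the matrix are zero.*

(a) *We have $d_M(T_J)\le C(\delta+\Pi_J^2)$.*

(b) *If $\beta_{J-M},\dots,\beta_{J+M+1}$ are all at most $c$, then $\Pi_J^2\le C(\delta+d_M(T_J))$.*

The second shows that, for small coefficients, a bound of the form (2.4) is the only restriction.

**THEOREM 2.** *Let $0<\epsilon\le1$, and let $\beta_1,\beta_2,\dots$ be any numbers with*

$$
0<\beta_j\le c,\qquad \beta_j\cdots\beta_{j+N-1}\le c\epsilon\qquad(j\ge1).
$$

*Then some infinite $\epsilon$-run for $A$ has exactly these off-diagonal coefficients, and its semi-infinite tridiagonal matrix has radius at most $\epsilon$.*

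Together they give the lower bounds.

**THEOREM 3.** *Let $0<\epsilon\le c$.*

(a) *If $4M+2<N$, there is an infinite $\epsilon$-run for $A$ with*

$$
d_M(T_J)\ge c\,\epsilon^{(4M+2)/N}\qquad\text{for every }J>M.
$$

*If the initial vector is prescribed, the same can be achieved for every $J>N+M$.*

(b) *If $M<\lfloor N/2\rfloor$, there is an infinite $\epsilon$-run for $A$ with $d_M(T_J)\ge c$ whenever $J\equiv M+1\pmod N$.*

*Proof.* For (a), take $\beta_j=(c\epsilon)^{1/N}$ in Theorem 2. Theorem 1(b) gives $d_M(T_J)\ge c\epsilon^{(4M+2)/N}-\epsilon$, and the first term dominates.

If $q^1$ is prescribed, run exactly until the step $n\le N$ at which $v^n$ would vanish. Choose $f^n$ so that $\beta_n$ is arbitrarily small and $q^{n+1}$ is the initial vector of the run just constructed, with $\epsilon/2$ in place of $\epsilon$. Follow that run, altering its first perturbation by $O(\beta_n)$ to cancel the effect of $\beta_nq^n$. Up to $O(\beta_n)$, the tridiagonal matrix is the direct sum of those of the two runs. The bound therefore persists.

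For (b), fix a small constant $c_0$. Take $\beta_j=c_0\epsilon$ when $N$ divides $j$, and $\beta_j=c_0$ otherwise. Since $2M+1<N$, we have $\Pi_J=c_0^{2M+1}$ at the stated steps. Apply Theorems 2 and 1(b). ∎

To bound $d_M$ from above for every run, we need some extension from which to start.

**THEOREM (Chen [2]; in this form, Knyazev [6, Proposition 3.2]).** *If an $\epsilon$-run has $\beta_1,\dots,\beta_k>0$, then $\alpha_1,\beta_1,\dots,\alpha_k,\beta_k$ are the leading coefficients of a finite Jacobi matrix of radius at most $15k^3\epsilon$.*

The radius given in [6, (3.5)] is

$$
2kf+4k\sqrt{(4k^2+3k-1)/3}\,\sqrt{4kp^2+2k(k-1)f^2},
$$

where $f=\max\|f^j\|$ and $p=\max\beta_j|\langle q^j,q^{j+1}\rangle|$. Both are at most $\epsilon$ in (2.1), which gives the stated bound.

**THEOREM 4.** *Consider any infinite $\epsilon$-run for $A$.*

(a) *If $M\le N/2$ and $J_0^3\epsilon\le1$, then at least one of the steps $J=J_0,\dots,J_0+N-1$ satisfies*

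$$
d_M(T_J)\le C(J_0^3\epsilon)^{\min\{1,\,(4M+2)/N\}}.
$$

(b) *Every step satisfies $d_{\lfloor N/2\rfloor}(T_J)\le CJ^3\epsilon$.*

*Proof.* For (a), use the preceding theorem with $k=J_0+M+N-1$, so that $\delta\le CJ_0^3\epsilon$. By (2.4),

$$
\prod_{J=J_0}^{J_0+N-1}\Pi_J=\prod_{s=-M}^{M}\big(\beta_{J_0+s}\cdots\beta_{J_0+s+N-1}\big)\le(C\delta)^{2M+1}.
$$

Hence $\Pi_J^2\le C\delta^{(4M+2)/N}$ for one of these $J$, and Theorem 1(a) applies.

For (b), take $k=J$ and $M=\lfloor N/2\rfloor$. By (2.3) we may assume $\delta\le1$. The product $\Pi_J$, formed in the extension, has at least $N$ factors. Thus $\Pi_J\le C\delta$, and Theorem 1(a) applies again. ∎

No exponent greater than one is possible. Let $q^1$ be an eigenvector for $\lambda_N$, and let $f^1=-\epsilon q^1$. Then $T_2$ has the eigenvalue $\lambda_N+\epsilon(\sqrt5-1)/2$, so every extension has radius greater than $\epsilon/2$. All the exponents of $\epsilon$ in Theorem 4 are therefore sharp.

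In the next example the lower bound does not decrease with $\epsilon$.

**THEOREM 5.** *For each $M\ge0$ there are constants $c_M,C_M>0$ with the following property. For every $0<\epsilon<1$, there are a symmetric matrix $A$ of norm one and order at most $\log_2(1/\epsilon)+C_M$, and an infinite $\epsilon$-run for $A$, such that*

$$
d_M(T_J)\ge c_M\qquad\text{for every }J>M.
$$

*Only finitely many perturbations in this run are nonzero.*

Logarithmic order is necessary. If $\delta=15(M+N)^3\epsilon\le1$, then (2.3) and (2.4) give $d_0(T_J)\le4\delta^{1/N}$ for some $J$ with $M<J\le M+N$.

The last theorem allows a fixed initial vector and almost any direction of perturbation orthogonal to it.

**THEOREM 6.** *Let $A=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$ with $N\ge3$, and let $q$ be a unit vector with no zero component. For almost every unit vector $f\perp q$, the following holds.*

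*For small $\epsilon$, the run with $q^1=q$, $f^1=\epsilon f$, and $f^j=0$ for $j>1$ is infinite. Let $J_\epsilon\le\epsilon^{-1/2}$ be integers with $J_\epsilon/\log(1/\epsilon)\to\infty$. If $0<t<1$ and $M<\lfloor N/2\rfloor$, then*

$$
\lim_{\epsilon\to0}\frac{\#\{J\le J_\epsilon:\ d_M(T_J)\le\epsilon^t\}}{J_\epsilon}
=\sum_{s=0}^{2M}\binom{N-1}{s}\Big(\frac t2\Big)^s\Big(1-\frac t2\Big)^{N-1-s}.\tag{4.1}
$$

To prove Theorem 1, we first reduce the order of $T$ to at most $4N$. The atoms of its spectral measure near each $\lambda_i$ are then described by their own orthogonal polynomials. For the upper bound, atoms are removed while $2J$ moments are held fixed. For the lower bound, a test polynomial detects the first atom that a short extension has omitted.

Theorem 2 comes from a contraction argument. Theorem 5 joins that construction to the cyclic matrix of Section 3. For Theorem 6, the spectral measure is computed explicitly.

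## 5. NOTATION AND PRELIMINARY ESTIMATES

Let $\mu$ be a probability measure with $n\le4N$ atoms, all within $\delta\le c$ of $\Lambda$. Its restriction $\mu_i$ to the atoms near $\lambda_i$ will be called the $i$th *cluster*. Suppose that $\mu_i$ has $n_i$ atoms, and let $\pi_{il}$, $0\le l\le n_i$, be its monic orthogonal polynomials. Put

$$
m_{il}=\int\pi_{il}^2\,d\mu_i.
$$

The numbers $m_{il}$ with $l<n_i$ will be called *masses*, and $m_{i,n_i}=0$. The recurrence for the cluster is

$$
(x-\lambda_i)\pi_{il}=\pi_{i,l+1}+a_{il}\pi_{il}+b_{i,l-1}^2\pi_{i,l-1},\qquad b_{il}^2=m_{i,l+1}/m_{il}.\tag{5.1}
$$

The *spread* $\rho$ is the largest of the numbers $|a_{il}|$ and $b_{il}$. These are entries of Jacobi matrices of norm at most $\delta$, so $\rho\le\delta$. Conversely, any parameters $m_{il}>0$ and $a_{il}$, $l<n_i$, define a cluster of $n_i$ atoms within $3\rho$ of $\lambda_i$. We use these parameters as coordinates.

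For a polynomial $g$ of degree at most $4N$, let $\|g\|$ be the largest modulus of its coefficients, and write $g(x)=\sum_kg_{ik}(x-\lambda_i)^k$. Hermite interpolation gives the following fact.

**(H)** If $k_1+\dots+k_N=k\le4N$, the map $g\mapsto(g_{il})_{l<k_i}$ is invertible on polynomials of degree less than $k$, with inverse bounded by $C$. This remains true if each $g_{il}$ is changed by a linear functional of size $O(\rho\|g\|)$, provided $\rho\le c$.

**LEMMA 1.** *For $\deg g\le4N$ and $l<n_i$,*

$$
\int g\,\pi_{il}\,d\mu_i=m_{il}\big(g_{il}+O(\rho\|g\|)\big),\tag{5.2}
$$

$$
\frac{\partial}{\partial m_{il}}\int g\,d\mu=g_{i,2l}+O(\rho\|g\|),\qquad
\frac1{m_{il}}\frac{\partial}{\partial a_{il}}\int g\,d\mu=g_{i,2l+1}+O(\rho\|g\|).\tag{5.3}
$$

*Equation (5.2) also holds for $l=n_i$, where both sides vanish.*

*Proof.* We use the expansion of moments in lattice paths; see [4]. By (5.1), the coefficient of $\pi_{il}$ in $(x-\lambda_i)^k$, on the support of $\mu_i$, is a sum over walks of length $k$ from $0$ to $l$. An upward step has weight $1$, a level step at $s$ has weight $a_{is}$, and a downward step to $s$ has weight $b_{is}^2$. Each walk contributes a monomial of degree $k-l$ in the $a$'s and $b$'s. The coefficient is therefore $0$ for $k<l$, $1$ for $k=l$, and $O(\rho)$ for $k>l$. This proves (5.2).

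The moment $\int(x-\lambda_i)^kd\mu_i$ is $m_{i0}$ times the sum over closed walks. Each term is a product of bounded integer powers of the coordinates. It can involve $m_{il}$ or $a_{il}$ only if the walk reaches $l$. In that case it equals $m_{il}$ times a monomial of degree $k-2l$ in the $a$'s and $b$'s.

The only such term for $k=2l$ is $m_{il}$. The only term involving $a_{il}$ for $k\le2l+1$ is $m_{il}a_{il}$. All other terms contribute $O(\rho)$ to the respective derivatives in (5.3). ∎

Arrange the masses as $m_{(1)}\ge\dots\ge m_{(n)}$, and set $m_{(n+1)}=0$. The position of a mass in this list is its *rank*. Within a cluster, the masses decrease strictly with $l$. Let $k_i(j)$ be the number of masses of rank at most $j$ in cluster $i$.

**LEMMA 2.** *The Jacobi matrix of $\mu$ satisfies $\beta_1^2\cdots\beta_j^2\asymp m_{(j+1)}$ for $0\le j\le n$.*

*Proof.* Both sides vanish for $j=n$, so let $j<n$. Substituting $p=\prod_i\pi_{i,k_i(j)}$ in (2.2) gives the upper bound. For any monic $p$ of degree $j$, Bessel's inequality, (5.2), and (H) give

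$$
\int p^2d\mu\ge\sum_i\sum_{l<k_i(j+1)}m_{il}\big(p_{il}+O(\rho\|p\|)\big)^2\ge c\,m_{(j+1)}\|p\|^2.
$$

Since $\|p\|\ge1$, the lower bound follows. ∎

In particular, for $1\le j\le n$ and $M<J\le n-M$,

$$
\beta_j^2\asymp\frac{m_{(j+1)}}{m_{(j)}},\qquad \Pi_J^2\asymp\frac{m_{(J+M+1)}}{m_{(J-M)}}.\tag{5.4}
$$

## 6. PROOF THAT THE RADIUS IS GOVERNED BY $2M+1$ COEFFICIENTS

The first lemma removes the dependence on $J$. It represents each cluster of Ritz vectors by one vector, as in [5, Section 5].

**LEMMA 3.** *Let $T$ be a finite Jacobi matrix of order greater than $J$, with radius at most $\delta\le c$. There are a Jacobi matrix $T'$ of order at most $4N$ and radius at most $2\delta$, and an index $J'\le2N$, such that*

$$
|d_M(T_J)-d_M(T'_{J'})|\le\delta,\qquad \beta'_{J'}=\beta_J.
$$

*For $s\le N+1$, the products $\beta_{J-1}\cdots\beta_{J-s}$ and $\beta_{J+1}\cdots\beta_{J+s}$ differ by at most $C\delta$ from the corresponding products for $T'$ at $J'$.*

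*Proof.* Let $S$ be the trailing block complementary to $T_J$. Both blocks have their eigenvalues in $[\lambda_1-\delta,\lambda_N+\delta]$.

Each block has at most one eigenvalue in each gap between the intervals $[\lambda_i-\delta,\lambda_i+\delta]$. Indeed, suppose that $T_J$ had two. Some unit combination $y$ of their eigenvectors would have last component zero. After padding $y$ with zeros, $\|(T-x)y\|$ would be less than half the length of the gap, where $x$ is its midpoint. This is impossible. The argument for $S$ uses the first component.

In both blocks, move every eigenvalue lying in an interval to the center of that interval, keeping the eigenvectors. The resulting matrices $\hat T_J$ and $\hat S$ are within $\delta$ of the original blocks. Each has fewer than $2N$ distinct eigenvalues.

The Krylov space of $\hat T_J$ and $e^J$ thus has dimension $J'<2N$. It contains the eigenvectors for eigenvalues in the gaps, since those eigenvalues are simple and the eigenvectors have nonzero last components. On its orthogonal complement, the spectrum lies in $\Lambda$. Tridiagonalize $\hat T_J$ on the Krylov space, with $e^J$ as the last basis vector. Treat $\hat S$ in the same way, with its first coordinate vector placed first. Joining the two results by $\beta_J$ gives $T'$.

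Weyl's inequality, applied to $T$ and to an arbitrary extension of $T_J$, gives the assertions about the radius and $d_M$.

Finally, by (2.2), $\beta_{J-1}\cdots\beta_{J-s}$ is the minimum of $\|p(T_J)e^J\|$ over monic $p$ of degree $s$ with zeros in $[-2,2]$. Replacing $T_J$ by $\hat T_J$ changes this minimum by at most $C\delta$. The same applies to $S$. ∎

**LEMMA 4.** *Let $J\le2N$, and let $\mu$ have $n$ atoms, where $J+M<n\le4N$. Suppose that its spread is at most $\rho\le c$ and that, if $J>M$,*

$$
m_{(J+M+1)}\le\rho\,m_{(J-M)}.\tag{6.1}
$$

*Then there is a positive measure with fewer atoms, the same moments of degree less than $2J$, and spread at most $C\rho$. If it still has more than $J+M$ atoms and $J>M$, it satisfies (6.1) with $C\rho$ in place of $\rho$.*

*Proof.* Let $\tau$ be the mass of rank $n$. It is the last in its cluster. Call a mass *heavy* if $\tau\le\rho m_{il}$. Every mass that is not last in its cluster is heavy, because $\tau\le m_{i,l+1}\le\rho^2m_{il}$. By (6.1), at least $\max(J-M,0)$ masses are heavy.

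Call a coordinate *available* if it is a mass of rank less than $n$, or if it is an $a_{il}$ with $m_{il}$ heavy. In each cluster, the available coordinates form an initial segment of the list

$$
m_{i0},\ a_{i0},\ m_{i1},\ a_{i1},\ \dots.
$$

Their total number is at least $J+M+\max(J-M,0)\ge2J$. Select exactly $2J$ of them, again forming initial segments.

Give the mass of rank $n$ the value $\tau-t$, and keep the other unselected coordinates fixed. Let the selected coordinates vary so that $\int g\,d\mu$ is constant for $\deg g<2J$. By (5.3) and (H), this is a nonsingular linear system for the selected quantities $\dot m_{il}$ and $m_{il}\dot a_{il}$. Its solution is smooth and bounded by a constant $C_0\ge1$, as long as the masses are positive and the spread is below the threshold in (H).

Follow this differential equation on its maximal interval $[0,t_*)$, where $t_*\le\tau$. No mass changes by more than $C_0\tau$. Hence no mass grows by a factor greater than $1+C_0$. For small $\rho$, every initially heavy mass keeps at least half its value. It follows that

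$$
b_{il}\le\sqrt{2(1+C_0)}\,\rho,\qquad |a_{il}|\le(1+2C_0)\rho.
$$

The spread therefore stays away from the threshold. All coordinates have bounded derivatives, so they have limits at $t_*$. By maximality, some mass tends to zero.

Such a mass is last in its cluster. The moments are polynomials in $m_{i0}$, $a_{il}$, and $b_{il}^2$, so deleting the vanishing masses leaves a measure with the required moments. The bounds on the changes in the masses give (6.1) with $2(1+C_0)\rho$. ∎

*Proof of Theorem 1(a).* We may suppose that $T$ is finite and of order greater than $J$. By (2.3), we may also suppose that $\delta+\Pi_J^2$ is small. Lemma 3 changes $\Pi_J$ by at most $C\delta$, so it suffices to treat order $n\le4N$ and $J\le2N$.

If $n\le J+M$, then $T$ is itself an admissible extension. Otherwise, by (5.4), Lemma 4 applies with $\rho=C(\delta+\Pi_J^2)$. At most $4N$ applications give a measure with at most $J+M$ atoms, all within $C(\delta+\Pi_J^2)$ of $\Lambda$. Its moments of degree less than $2J$ are unchanged. Its Jacobi matrix is the required extension of $T_J$. ∎

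*Proof of Theorem 1(b).* Again take $T$ finite. Suppose that $d_M(T_J)+\delta<\gamma\Pi_J^2$. We derive a contradiction when the constant $\gamma$ is small enough.

Every partial product of the factors of $\Pi_J$ is at least $\Pi_J$. For $s\le M$, Lemma 3 therefore changes the products on either side of $J$ by factors between $\frac12$ and $2$. It decreases $\Pi_J$ by at most a factor of four. Taking quotients of successive products, including that for $s=M+1$ on the right, shows that the coefficients in the hypothesis remain below $4c$.

After adjusting constants, we may thus assume that $T$ has order $n\le4N$ and that $J\le2N$. Since $\Pi_J>0$, we have $J>M$ and $n>J+M$. Let $\mu$ be the spectral measure of $T$.

Put $r=\gamma\Pi_J^2\ge\delta$, and take an extension of order at most $J+M$ and radius at most $r$. Let $\omega$ be its characteristic polynomial, with $\nu_i$ zeros near $\lambda_i$. The spectral measure of the extension shares the moments of $\mu$ of degree less than $2J$. Hence

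$$
\sum_i\int\omega p\,d\mu_i=0\qquad\text{if }\deg p\le J-M-1.\tag{6.2}
$$

We use $p=\prod_i\pi_{i,k_i}$, with $k_i\le n_i$. The monic polynomial $\omega p/\pi_{i,k_i}$ has $\nu_i$ zeros within $r$ of $\lambda_i$, and its other zeros are near other points of $\Lambda$. By (5.2), the modulus of the $i$th term in (6.2) is

$$
\begin{cases}
\le C\,m_{i,k_i}&\text{in all cases},\\
\le Cr\,m_{i,k_i}&\text{if }k_i<\nu_i,\\
\ge c\,m_{i,k_i}&\text{if }k_i=\nu_i.
\end{cases}\tag{6.3}
$$

Call the mass $m_{il}$ *omitted* if $l\ge\nu_i$. Since $\sum\nu_i\le J+M$, the first omitted mass has rank $s\le J+M+1$. It is of the form $m_{i_*,\nu_{i_*}}$.

Suppose first that $s\le J-M$. Take $k_i=k_i(J-M)$ for $i\ne i_*$, and take $k_{i_*}=\nu_{i_*}<k_{i_*}(J-M)$. The degree of $p$ is admissible. By (6.2), (6.3), and (5.4),

$$
m_{(J-M)}\le m_{(s)}\le Cm_{(J-M+1)}\le C\beta_{J-M}^2m_{(J-M)}.
$$

This is impossible when $\beta_{J-M}$ is small.

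Thus $s>J-M$. Now take $k_i=k_i(J-M-1)$, so that $k_i\le\nu_i$ for every $i$. The masses of ranks $J-M,\dots,J+M+1$ lie in different clusters. Otherwise (5.4) would give $\Pi_J^2\le C\delta^2$, contrary to $\delta\le\gamma\Pi_J^2$. It follows that $k_{i_*}=\nu_{i_*}$.

If $k_i=\nu_i$ for another $i$, then $m_{i,k_i}$ is omitted or zero, and so is at most $m_{(s+1)}$. Therefore

$$
m_{(s)}\le C\big(r\,m_{(J-M)}+m_{(s+1)}\big)\le Cr\,m_{(J-M)}+C\beta_s^2m_{(s)}.
$$

Since $\beta_s$ is small, the last term can be absorbed. Then (5.4) gives $\Pi_J^2\le Cr=C\gamma\Pi_J^2$, a contradiction. ∎

## 7. PROOF THAT THE OFF-DIAGONAL COEFFICIENTS CAN BE PRESCRIBED

We prescribe the spectrum and solve for the diagonal, as Craig [3] and Pöschel [10] did for discrete Schrödinger operators. Here the prescribed values repeat, and the interaction between equal values is kept as a remainder.

**LEMMA 5.** *Let $1\le K\le N$, and let $\theta_1,\theta_2,\dots$ be points of $\Lambda$, with equal terms at least $K$ places apart. Let $0<\beta_j\le c$, and put $\eta=\sup_j\beta_j\cdots\beta_{j+K-1}$.*

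(a) *There is a semi-infinite Jacobi matrix $T$ with off-diagonal $\beta_j$ and radius at most $C\eta$. There are also unit vectors $q^j$ satisfying (2.5) with $\xi_j=C\eta$.*

(b) *If all $\beta_j$ equal $\beta$, then $T$ can be chosen so that $|\alpha_j-\theta_j|\le C\beta$ and so that, for $j\ge K$, $\alpha_j$ is a fixed function of $\beta$ and $\theta_{j-K+1},\dots,\theta_{j+K-1}$.*

*The constants do not depend on the sequences.*

*Proof.* Let $h$ be a small constant, chosen below, and assume $\beta_j\le h/2$. For $a\le b$, put

$$
w(a,b)=w(b,a)=\prod_{a\le j<b}(\beta_j/h).
$$

Then $w\le1$ and $w(a,k)w(k,b)\le w(a,b)$. The norm

$$
\|Y\|_w=\sum_{s\in\mathbb Z}\ \sup_a\frac{|Y_{a,a+s}|}{w(a,a+s)}
$$

therefore defines a Banach algebra of semi-infinite matrices. It dominates the operator norms on $\ell^1$ and $\ell^2$. The prescribed off-diagonal part $S$ of $T$ has $\|S\|_w\le2h$.

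Let $\Theta=\operatorname{diag}(\theta_j)$. Every symmetric $Y$ in the algebra has a unique decomposition

$$
Y=(X\Theta-\Theta X)+R-D.
$$

Here $D$ is diagonal, $R$ is symmetric and supported where $a\ne b$ and $\theta_a=\theta_b$, and $X$ is skew-symmetric and supported where $\theta_a\ne\theta_b$. Explicitly, $X_{ab}=Y_{ab}/(\theta_b-\theta_a)$. All three parts have norm at most $C\|Y\|_w$. Define

$$
\mathcal F(Y)=e^X(\Theta+R)e^{-X}-\Theta-R-(X\Theta-\Theta X).
$$

This is symmetric, and its power series in $Y$ begins with quadratic terms. Its Lipschitz constant on the ball $\|Y\|_w\le4h$ is at most $Ch$. Fix $h$ so that this is at most $\frac12$.

The map $Y\mapsto S-\mathcal F(Y)$ then has a unique fixed point in the ball. With the orthogonal matrix $W=e^X$, the fixed-point equation reads

$$
T:=\Theta+D+S=W(\Theta+R)W^T.\tag{7.1}
$$

The entries of $R$ lie where $|a-b|\ge K$, and there $w(a,b)\le h^{-K}\eta$. Hence $R$ has norm at most $C\eta$ on $\ell^1$ and $\ell^2$. This bounds the radius of $T$.

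Choose one unit eigenvector of $A$ for each point of $\Lambda$. Let the $a$th column of $U$ be the eigenvector for $\theta_a$. Then $U$ is bounded on $\ell^1$, and $AU=U\Theta$. For $Q=UW^T$, equation (7.1) gives

$$
AQ-QT=-URW^T.
$$

The columns on the right have norm at most $C\eta$. The columns $q^j$ of $Q$ satisfy

$$
\langle q^j,q^k\rangle-\langle e^j,e^k\rangle=\sum_{a\ne b,\ \theta_a=\theta_b}W_{ja}W_{kb}.
$$

In each term, $w(j,a)w(j,k)w(k,b)\le w(a,b)\le h^{-K}\eta$. The sum, multiplied by $w(j,k)$, is therefore at most $h^{-K}\eta\|W\|_w^2$ in modulus. Taking $k=j$ and $k=j+1$ gives

$$
\|q^j\|^2=1+O(\eta),\qquad \beta_j\langle q^j,q^{j+1}\rangle=O(\eta).
$$

Normalizing the columns proves (a).

For (b), repeat the contraction argument with $w\equiv1$ and complex $|\beta|\le h$. The fixed point is bounded and analytic in $\beta$, and it vanishes at zero. For positive $\beta$ it agrees with the previous one, by uniqueness. Truncating the Taylor series of $D$ after degree $K-1$ thus changes $T$ by $O(\beta^K)$. This preserves (a) and leaves $D=O(\beta)$.

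Compare powers of $\beta$ in $Y=S-\mathcal F(Y)$. For $k\ge2$, the coefficient of $\beta^k$ is a finite sum of products of $\Theta$ and lower coefficients of $X$ and $R$, whose degrees add to $k$. By induction, its entries vanish beyond distance $k$ from the diagonal, and its $j$th row is determined by the $\theta_a$ with $|a-j|\le k$. The rule is the same for all $j>k$. This proves (b). ∎

*Proof of Theorem 2.* Let $\theta_j$ run cyclically through $\Lambda$. Apply Lemma 5(a) with $K=N$, followed by the observation after (2.5). The perturbations and the radius are at most $C\eta$, which is at most $\epsilon$ when $\eta\le c\epsilon$. ∎

## 8. PROOF THAT A MATRIX OF LOGARITHMIC ORDER GIVES A FIXED ERROR AT EVERY STEP

We prove Theorem 5. Put $K=4M+3$. In this section, $\Lambda$ is an auxiliary set consisting of $K$ points in $[-1,-0.9]$ and $K$ points in $[0.9,1]$, including $\pm1$. Constants depend only on $M$.

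Let $\ell$ be a multiple of $K$, and put $n=2\ell$. Let $\theta_j$ cycle through the negative points for $\ell$ places, then through the positive points for $\ell$ places, and repeat with period $n$. Take $T$ from Lemma 5(b). Its radius is at most $C\beta^K$, and $\alpha_{j+n}=\alpha_j$ for $j\ge K$. With distances measured from $\Lambda$, Theorem 1(b) gives

$$
d_M(T_J)\ge c\beta^{K-1}-C\beta^K\qquad(J>M).\tag{8.1}
$$

We take $\beta$ small enough that $\|T-\Theta\|\le0.05$.

Let $P$ be the spectral projector of $T_n$ for its $\ell$ negative eigenvalues. For $a\le K$, the vector $(T_n+0.95I)^{\ell-K}e^a$ is formed entirely within the first $\ell$ rows. Its norm is therefore at most $0.1^{\ell-K}$. On the range of $I-P$, all eigenvalues of $T_n+0.95I$ are at least $1.8$. The same reasoning applies at the other end of the matrix, and so

$$
\|(I-P)e^a\|\le\xi\quad(a\le K),\qquad \|Pe^n\|\le\xi,\qquad \xi=18^{K-\ell}.\tag{8.2}
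$$

Let $A_1$ be the cyclic matrix of order $n$ with diagonal $\alpha_{n+1},\dots,\alpha_{2n}$ and entry $\beta$ between neighbors. Let $A_2$ be the restriction of $T_n$ to the range of $P$. Set

$$
A=A_1\oplus A_2.
$$

This matrix has order $3\ell$.

An eigenvector of $A_1$, repeated periodically, satisfies all but finitely many rows of the eigenvalue equation for $T$. Its long truncations show that the eigenvalue is in the spectrum of $T$. A unit eigenvector of $A_2$, padded with zeros, has residual at most $\beta\xi$ for $T$. Hence all eigenvalues of $A$ are within $C\beta^K+\xi$ of $\Lambda$.

Extend $P$ by zeros to a semi-infinite matrix. Let $\Phi$ send $e^j$ to the coordinate vector of $\mathbb R^n$ whose index is congruent to $j$ modulo $n$. Define

$$
q^j=\Phi(I-P)e^j\oplus Pe^j.
$$

The first $n$ of these vectors are orthonormal. The later ones are the coordinate vectors of the first summand, in cyclic order. All consecutive vectors are orthogonal, except that $|\langle q^n,q^{n+1}\rangle|\le\xi$.

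The two components of $AQ-QT$ are

$$
(A_1\Phi-\Phi T)(I-P)+\Phi(PT-TP)\qquad\text{and}\qquad-\beta Pe^n(e^{n+1})^T,
$$

where

$$
PT-TP=\beta\big(Pe^n(e^{n+1})^T-e^{n+1}(e^n)^TP\big).
$$

The matrix $A_1\Phi-\Phi T$ vanishes outside its first $K$ columns, and its norm is at most $C$. By (8.2), condition (2.5) therefore holds with $\xi_j=C\xi$ for $j\le n+1$ and $\xi_j=0$ afterwards.

We obtain an infinite $C\xi$-run with finitely many nonzero perturbations. Its tridiagonal matrix is within $C\xi$ of $T$. By (8.1), for $J>M$, every extension of its $J$th tridiagonal matrix by at most $M$ rows has an eigenvalue at distance at least

$$
c\beta^{K-1}-C\beta^K-C\xi
$$

from the spectrum of $A$.

Fix $\beta$, depending only on $M$, so that the first two terms sum to some $2c_1>0$. Then take the least multiple $\ell$ of $K$ for which $C\xi\le\min(c_1,\epsilon/2)$. Since $3/\log_218<1$, the order is at most $\log_2(1/\epsilon)+C_M$. Finally, $0.85\le\|A\|\le1.05$, and dividing $A$, the coefficients, and the perturbations by $\|A\|$ completes the proof. ∎

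## 9. PROOF THAT ONE GENERIC PERTURBATION GIVES A LIMITING DISTRIBUTION

The run in Theorem 6 is the Lanczos counterpart of a conjugate-gradient iteration started with a wrong search direction, as studied by Powell [11]. Its conservation law is of the type known for the discrete Neumann system [12]. The sum over the numbers of points in each interval, used below, follows [1]. The resulting almost periodic behavior is familiar from [15].

In this section, constants may also depend on $q$ and $f$. Write $\mathbf 1=(1,\dots,1)^T$. We require that $f$ have no zero component and that

$$
\gamma_i=\log|q_if_i\chi'(\lambda_i)|
$$

satisfy

$$
n^T\gamma\ne0\quad\text{for all nonzero }n\in\mathbb Z^N\text{ with }n^T\mathbf1=0.\tag{9.1}
$$

This holds for almost every $f$. Indeed, since $N\ge3$ and no $q_i$ vanishes, the coordinates $f_i$ are pairwise nonproportional linear forms on $q^\perp$. For each $n$ in (9.1), the function $\prod f_i^{2n_i}$ is thus nonconstant, rational, and homogeneous of degree zero. Its level sets on the unit sphere have measure zero.

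**LEMMA 6.** *For small $\epsilon$, the run in Theorem 6 is infinite. Its spectral measure $\mu$ is supported on the intervals with endpoints $\lambda_i$ and $\lambda_i'=\lambda_i-4\epsilon q_if_i+O(\epsilon^2)$. On the $i$th interval it has density*

$$
\big(1+O(\epsilon)\big)\frac{\sqrt{|x-\lambda_i|\,|x-\lambda_i'|}}{2\pi\epsilon^2f_i^2}.\tag{9.2}
$$

*Proof.* Put $p=\epsilon f$. Since $p\perp q$, all consecutive Lanczos vectors are orthogonal. Let $T$ be the tridiagonal matrix of the whole run. Regard $\psi=(T-z)^{-1}e^1$ as a formal series in $1/z$, so that $\psi_j=O(z^{-j})$. Define

$$
\zeta^j=\beta_j(\psi_jq^{j+1}-\psi_{j+1}q^j),\qquad I_j=(\zeta^j)^T(A-z)^{-1}\zeta^j+\beta_j\psi_j\psi_{j+1}.
$$

For $j=0$, read $\beta_0\psi_0$ as $-1$ and $\beta_0q^0$ as $p$. The two recurrences and the orthogonality of consecutive vectors give

$$
\zeta^j-\zeta^{j-1}=\psi_j(A-z)q^j,\qquad (q^j)^T(\zeta^j+\zeta^{j-1})=\beta_{j-1}\psi_{j-1}-\beta_j\psi_{j+1}.
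$$

Hence $I_j=I_{j-1}$. Now $I_j=O(z^{-2j-1})$, and $I_j=0$ if the run stops at $j$. In either case $I_0=0$, which says that

$$
\psi_1=(q+\psi_1p)^T(A-z)^{-1}(q+\psi_1p).
$$

With $R_{xy}=x^T(A-z)^{-1}y$, this is

$$
R_{pp}\psi_1^2-(1-2R_{pq})\psi_1+R_{qq}=0.\tag{9.3}
$$

The solution vanishing at infinity is

$$
\psi_1=\frac{2R_{qq}}{1-2R_{pq}+\sqrt\Delta},\qquad \Delta=(1-2R_{pq})^2-4R_{pp}R_{qq}.
$$

The series therefore converges near infinity. So $\mu$ has compact support, and $\psi_1=\int(x-z)^{-1}d\mu(x)$.

The double poles of $\Delta$ cancel, leaving

$$
\Delta=1+4\sum_i\frac{F_i}{z-\lambda_i},\qquad F_i=\epsilon q_if_i+O(\epsilon^2).
$$

Take small fixed disjoint discs about the $\lambda_i$. Outside them, $\Delta=1+O(\epsilon)$ and $R_{pq}=O(\epsilon)$. Thus $\psi_1$ is analytic there, and $\mu$ is supported in the discs.

In the $i$th disc, multiply (9.3) by $\lambda_i-z$. All coefficients become analytic, and the leading one is $\epsilon^2(f_i^2+O(|z-\lambda_i|))\ne0$. Hence $\psi_1$ is bounded in the disc, and $\mu$ is absolutely continuous. Stieltjes inversion gives the density $\sqrt{\max(-\Delta,0)}/(2\pi|R_{pp}|)$.

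On the real diameter, $(x-\lambda_i)\Delta$ has derivative $1+O(\epsilon)$ and value $4F_i$ at $\lambda_i$. It therefore equals $(x-\lambda_i')(1+O(\epsilon))$, with $\lambda_i'$ as stated. This gives (9.2). The support is infinite, and hence so is the run. ∎

**LEMMA 7.** *If $j$ is uniformly distributed on $\{1,\dots,J_\epsilon\}$, then*

$$
\frac{(\log\beta_j,\dots,\log\beta_{j+N-1})}{\log\epsilon}
$$

*converges in distribution to a uniform point of the simplex $\{\sigma\in\mathbb R^N:\sigma_i\ge0,\ \sum\sigma_i=1\}$.*

*Proof.* By (2.2), dropping the factor $1+O(\epsilon)$ from (9.2) changes each $\beta_j$ by a factor $1+O(\epsilon)$. We drop it. The $i$th part of $\mu$ is then a semicircle distribution of total weight $w_i=q_i^2(1+O(\epsilon))$. All its off-diagonal recurrence coefficients equal

$$
b_i=|\lambda_i'-\lambda_i|/4=\epsilon|q_if_i|(1+O(\epsilon)).
$$

Its Hankel determinant of order $k$ is $w_i^kb_i^{k(k-1)}$.

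The Hankel determinants of $\mu$ satisfy [14]

$$
H_j=\frac1{j!}\int\prod_{a<b}(x_a-x_b)^2\,d\mu(x_1)\cdots d\mu(x_j),\qquad \beta_j^2=\frac{H_{j+1}H_{j-1}}{H_j^2}.
$$

Split the integral according to the number $k_i$ of variables in each interval. Replacing differences between intervals by $\lambda_i-\lambda_l$ costs a factor $\exp(O(j^2\epsilon))$. This is bounded for $j\le J_\epsilon+N$.

Put $L=\log(1/\epsilon)$ and $Z_j=\{k\in\mathbb Z^N:k^T\mathbf1=j\}$. We obtain

$$
H_j\asymp\sum_{k\in Z_j,\ k\ge0}\exp(Lj+g^Tk-k^TGk),\qquad G=LI+\Gamma,\tag{9.4}
$$

where

$$
\Gamma_{ii}=-\log(b_i/\epsilon),\qquad \Gamma_{il}=-\log|\lambda_i-\lambda_l|\ \ (i\ne l),\qquad g_i=\log w_i+\Gamma_{ii}.
$$

Both $\Gamma$ and $g$ are bounded, and $\Gamma\mathbf1=-\gamma+O(\epsilon)$.

Over real $k$ with $k^T\mathbf1=j$, the exponent in (9.4) is largest at $x^j=jv+x^0$. Here $x^0=O(1/L)$ and

$$
v=\frac{G^{-1}\mathbf1}{\mathbf1^TG^{-1}\mathbf1}=\frac{\mathbf1}{N}+\frac{\gamma-\bar\gamma\mathbf1}{NL}+O(L^{-2}),\tag{9.5}
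$$

with $\bar\gamma$ the mean of the $\gamma_i$. The maximum $E_j$ is quadratic in $j$, with second difference $-2v^TGv=-2L/N+O(1)$. The exponent itself equals $E_j-(L+O(1))\|k-x^j\|^2$.

A point $k\in Z_j$ is nearest to a given $x\in\mathbb R^N$ if and only if the components of $y=k-x$ differ by at most one. Necessity follows by transferring a unit between two components. For sufficiency, choose $a$ with all $|y_i-a|\le\frac12$. Then, for $n\in Z_0$,

$$
\|y+n\|^2-\|y\|^2=\sum_in_i\big(n_i+2(y_i-a)\big)\ge0.
$$

For $j\ge1$, the components of $x^j$ are positive. A nearest point in $Z_j$ has $|k_i-x_i^j|<1$, so it occurs in (9.4). Since $\sum_k\exp(-\|k-x^j\|^2)\le C$, it follows that

$$
\log H_j=E_j-L\operatorname{dist}(x^j,Z_j)^2+O(1).
$$

Fix $j\ge2$, and put $\phi(s)=\operatorname{dist}(x^j,Z_{j+s})^2$ for $-1\le s\le N$. By (9.5) and the Pythagorean theorem,

$$
\operatorname{dist}(x^{j+s},Z_{j+s})^2=\phi(s)-s^2/N+O(1/L).
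$$

Taking second differences gives

$$
\log\beta_{j+s}^2=-L\big(\phi(s+1)-2\phi(s)+\phi(s-1)\big)+O(1),\qquad 0\le s<N.
$$

Let $k$ be nearest to $x^j$ in $Z_j$. Order the components of $y=k-x^j$ as $y_{(1)}\le\dots\le y_{(N)}$, and put $y_{(0)}=y_{(N)}-1$. By the criterion above, a nearest point in $Z_{j+s}$, $0\le s\le N$, is obtained by adding one to the $s$ smallest components of $y$. A nearest point in $Z_{j-1}$ is obtained by subtracting one from the largest. Hence $\phi(s)-\phi(s-1)=2y_{(s)}+1$, and

$$
\frac{\log\beta_{j+s}}{\log\epsilon}=y_{(s+1)}-y_{(s)}+O(1/L).\tag{9.6}
$$

It remains to find the distribution of $y$. It represents $-x^j$ in the fundamental domain

$$
V=\{y:\ y^T\mathbf1=0,\ \max y_i-\min y_i\le1\}
$$

of the torus $\{x:x^T\mathbf1\in\mathbb Z\}/\mathbb Z^N$. The nontrivial characters of this torus are $\exp(2\pi\mathrm i\,n^Tx)$, where $n\in\mathbb Z^N$ is not a multiple of $\mathbf1$.

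If $N$ does not divide $n^T\mathbf1$, then (9.5) keeps $n^Tv$ a fixed distance from the integers. Otherwise we can subtract a multiple of $\mathbf1$ to make $n^T\mathbf1=0$. Then

$$
n^Tv=\frac{n^T\gamma}{NL}+O(L^{-2}),
$$

with nonzero leading coefficient by (9.1). For each fixed $n$, summing a geometric series shows that the average of the character over $j\le J_\epsilon$ is $O(L/J_\epsilon)$, which tends to zero.

By Weyl's criterion, $y$ is asymptotically uniform on $V$. On each of the $N!$ parts of $V$ in which the order of the components is fixed, the differences in (9.6) give an affine bijection onto the simplex. The lemma follows. ∎

*Proof of Theorem 6.* A uniform point of the simplex has the distribution of the spacings cut from $[0,1]$ by $N-1$ independent uniform points. Let $B$ be the $(2M+1)$st smallest of these points. By Lemma 7,

$$
\frac{\log\Pi_J^2}{\log\epsilon}\longrightarrow2B
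$$

in distribution. The same lemma shows that the hypothesis of Theorem 1(b) fails only for a vanishing proportion of the steps. By Lemma 6, we may take $\delta=C\epsilon$.

At the remaining steps, Theorem 1 gives $d_M(T_J)+\epsilon\asymp\Pi_J^2+\epsilon$. Since $t<1$ and $B$ has a continuous distribution, the limit in (4.1) is the probability that $B>t/2$. This is the probability that at most $2M$ of the points fall in $[0,t/2]$, which is the stated sum. ∎

## 10. CONCLUSIONS AND FURTHER REMARKS

The artificial continuation in [5] cannot be replaced by running the given recurrence longer. For fixed $A$ and a fixed range of $N$ consecutive steps beyond step $M$, the best radius that can be guaranteed with $M$ added rows has order

$$
\epsilon^{\min\{1,\,(4M+2)/N\}}.
$$

At a prescribed step, the order of the equivalent exact problem can be lowered to $J+\lfloor N/2\rfloor$, with a loss in radius that depends only on the spectrum of $A$. With one row fewer, the radius need not tend to zero.

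The worst-case exponent also describes an average step of the runs in Theorem 6, since the mean of $2B$ is exactly $(4M+2)/N$. In those runs, the limiting proportion of steps at which every Ritz value is accurate to $\epsilon^t$ decreases exponentially with $N$. For $N=20$ and $t=\frac12$ it is about $0.004$, and it tends to $2^{1-N}$ as $t\to1$.

Several questions remain. The dependence of the constants on $\Lambda$ has not been estimated, and the powers of $J$ and $J_0$ in Theorem 4 are not claimed to be sharp. The perturbations in Theorems 3 and 5 satisfy the hypotheses of [5], but it has not been shown that a particular floating-point arithmetic produces them. It would also be of interest to know whether (4.1) holds when independent random errors are made at every step.
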